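# Measuring Graph Structural Noise in Any GNN and Removing It for Every Task

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a graph neural network (GNN) mixes signal, which would recur if the graph were drawn again, with structural noise, which would not. We show that one unlabeled graph suffices to separate the two, for any architecture that is run with some edge dropout. We assume only that edges are independent and individually unlikely. The resulting metric, the representation signal-to-noise ratio (RSNR), equals the total reduction in probing risk that a representation gives across all node tasks. Maximizing it greedily produces a rewired graph that competes with any given family of networks on every task, with rank at most an oracle dimension. Our main theorem covers every matrix of edge probabilities of order $o(\log n/n)$. A single label-free rewiring, followed by one round of label propagation, comes within any fixed tolerance of the Bayes squared error on every task. The Bayes oracle knows the model and the task, and sees the graph after arbitrarily light dropout. For probabilities of order $1/n$ and a fixed feature alphabet, the rank and the number of labels do not grow with $n$.

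## 1. Introduction

An observed graph is often one noisy draw from an unknown matrix $P$ of edge probabilities, and message passing carries that noise into every learned representation. Dong and Kluger (2023) asked how to measure this noise, and whether it can be removed once, before any task is specified.

For the first question they introduced the edge signal-to-noise ratio (ESNR), which analyzes one-hop neighbor counts by random matrix theory. They left open how to treat more complex architectures, rewired graphs, and redundancy between graph and features. For the second they introduced graph propensity score (GPS) rewiring, with a guarantee for a dense symmetric block model. There $P$ can be recovered exactly. At bounded degree this is in general impossible, and it is unclear whether any one denoised graph can be best for all tasks.

A second independent draw of the graph would reveal which part of a representation is signal. Our starting point is that the required correlations with this missing graph can be estimated from the first, for arbitrary nonlinear functions.

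**Our contributions.**

- We estimate the signal in any bounded network with two forward passes per node, at a polynomial rate that does not depend on depth, degree or smoothness (Theorem 3.2). The parametric rate is attainable exactly when at most half of the edges are kept (Theorem 3.4).
- We turn the metric into a self-supervised rewiring method that competes with any finite family of networks on every task, at oracle rank (Theorem 4.2).
- We prove that **one low-rank rewired graph is nearly Bayes-optimal for every node task**, with no structural assumption on a sparse $P$ (Theorem 4.3). This theorem is statistical: its procedure is not computationally efficient.

## 2. Related works

**Structural noise and graph pretraining.** ESNR rests on biwhitening (Landa et al., 2022), which applies to matrices of independent counts. Baranwal et al. (2023) derive the locally Bayes-optimal network for community labels in a sparse contextual block model, in terms of the model's parameters. Chen et al. (2026) bound the community error of a linear probe by the link prediction loss in identifiable block models, and note that their bound is uninformative for sparse graphs. We know of no earlier label-free guarantee for arbitrary sparse $P$ and arbitrary tasks.

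**Learning from two views.** The leading eigenfunctions of a two-view operator are known to give good, and even minimax optimal, representations (HaoChen et al., 2021; Johnson et al., 2023; Zhai et al., 2025). Our final truncation step uses this idea. These works can sample the pair of views, whereas our pair consists of two independent graphs. Splitting the edges gives nearly independent views (Chen et al., 2021; Neufeld et al., 2024), but two equal views then hold at most half of the edges each. Tosh et al. (2021) control the loss from splitting by assuming that the views are redundant. We need no such assumption. The goal of serving many tasks with one object is akin to omniprediction (Gopalan et al., 2022), which uses labels.

**Extrapolation and compound decisions.** Adding noise and extrapolating backwards is the idea of SIMEX (Cook and Stefanski, 1994). Our complex-analytic argument adapts the method developed for population recovery by Moitra and Saks (2013) and Polyanskiy et al. (2017), applying it to the Fourier spectrum of a network. Our nonparametric lower bound follows the treatment of unseen species by Polyanskiy and Wu (2019). The oracle that knows a model up to relabeling comes from compound decision theory (Robbins, 1951; Han and Niles-Weed, 2024).

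## 3. Representation signal-to-noise ratio (RSNR)

### 3.1. Problem statement

Let $P\in[0,p]^{n\times n}$ be symmetric, where $p\in(0,1)$ is a known bound. The edges $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. Node features $X_i$ are fixed; if they are random, we condition on them. A *task* is a vector $y\in[-1,1]^n$. It may depend on $P$ and $X$ in any way, but not on the realized edges. Edge dropout keeps each edge independently with probability $\alpha\in(0,1)$, giving a graph $B$.

We hold out a set $V$ of $m$ nodes. The *context* is the graph $B$ on $V^c$ together with its features, and we condition on it until Section 4.3. The rows $b_i=(B_{ij})_{j\notin V}$, $i\in V$, are independent.

A *channel* is any function $f(i,b)\in[-1,1]$, which may depend on the context. In particular, one may attach node $i$ to the context, apply any rewiring and any network, and read off a bounded output coordinate at $i$.

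Channels lie in the Hilbert space $L^2$ with inner product
$$\langle f,g\rangle=\frac1m\sum_{i\in V}\mathbb E\,f(i,b_i)g(i,b_i).$$
Tasks, restricted to $V$, are functions of $i$ alone. The orthogonal projection onto such functions is $Tf(i)=\mathbb Ef(i,b_i)$. We call $Tf$ the *signal* and $f-Tf$ the *structural noise*. For class-wise neighbor counts, this is the decomposition $C=C^p+C^\epsilon$ behind ESNR. We want to estimate
$$S(f,g)=\langle Tf,Tg\rangle .$$

An *encoder* is a tuple $\Phi=(f_1,\dots,f_k)$ of channels, viewed as a linear map $\mathbb R^k\to L^2$. Its Gram matrices are $\Gamma=\Phi^*\Phi$ and $S=\Phi^*T\Phi$.

**Definition 3.1.** (RSNR) *For a ridge parameter $\lambda>0$,*
$$\mathrm{RSNR}(\Phi)=\operatorname{tr}\big[S(\Gamma+\lambda I)^{-1}\big].$$

Like ESNR, this compares signal with signal plus noise, direction by direction.

### 3.2. Signal separation via mask extrapolation

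Redraw each dropout coin of row $i$ independently with probability $u$, and call the new row $b_i'$. The correlation between $b_{ij}$ and $b'_{ij}$ is
$$1-u\beta_{ij},\qquad \beta_{ij}=\frac{1-\alpha}{1-\alpha P_{ij}}.\tag{1}$$
Contrastive learning with independent masks uses $u=1$. This leaves a correlation near $\alpha$, so it counts noise as signal. An independent graph corresponds to the impossible value $u\approx1/(1-\alpha)>1$. We reach that value by averaging over possible values with signed weights. Put
$$\beta=\frac{1-\alpha}{1-\alpha p}\in(0,1),\qquad \gamma=\frac2\pi\arcsin\frac{\beta}{2-\beta}\in(0,1).$$

**Algorithm 1** Mask extrapolation with parameter $\delta\in(0,1]$.

1. For each $i\in V$ independently, draw $\tau_i\in\mathbb R$ with density $\dfrac{\sin\pi\gamma}{2\gamma(\cosh\pi t+\cos\pi\gamma)}$.
2. Form $b_i'$ with redraw probability $u_i=2/\big(\beta+(2-\beta)\cosh(\pi\tau_i/2)\big)$.
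3. Set $s_i=\gamma\,\delta^{\gamma-1}\cos(\tau_i\log\delta)$.
4. Return
$$\hat S(f,g)=\frac1{2m}\sum_{i\in V}s_i\big[f(i,b_i)g(i,b_i')+g(i,b_i)f(i,b_i')\big],\qquad \hat\Gamma(f,g)=\frac1m\sum_{i\in V}f(i,b_i)g(i,b_i).$$

**Theorem 3.2.** (Signal from one graph) *Let $\mathcal H$ be a finite set of channels and $\xi\in(0,1)$. Suppose that $\delta=\sqrt{2\log(4|\mathcal H|^2/\xi)/m}\le1$. There is an operator $T_p$ with $T\preceq T_p\preceq T+pI$ such that, with probability at least $1-\xi$, all $f,g\in\mathcal H$ satisfy*
$$|\hat S(f,g)-\langle f,T_pg\rangle|\le\delta^\gamma,\qquad|\hat\Gamma(f,g)-\langle f,g\rangle|\le\delta.$$
*In particular, $|\hat S(f,g)-S(f,g)|\le p+\delta^\gamma$.*

The proof is in Appendix A.1. The statistical error vanishes even for $e^{o(m)}$ channels, so the estimate can be used as a training objective.

### 3.3. Validation of RSNR

The relation between RSNR and downstream performance is an identity. Define the risk of a ridge probe by
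$$R_\lambda(\Phi;y)=\min_{v\in\mathbb R^k}\ \|y-\Phi v\|^2+\lambda|v|^2 .$$

**Proposition 3.3.** (RSNR is the total gain over tasks) *Let $\Phi'$ extend $\Phi$ by further channels, and let $\mathrm{gain}(y)=R_\lambda(\Phi;y)-R_\lambda(\Phi';y)\ge0$. Then $\mathrm{RSNR}(\Phi')-\mathrm{RSNR}(\Phi)$ equals the sum of the gains over any orthonormal basis of the functions of $i$. If one channel is added, it equals $\max_{\|y\|\le1}\mathrm{gain}(y)$.*

The proof is in Appendix A.2. If $\Phi$ is an MLP on the features and $\Phi'$ adds GNN channels, the difference measures what the graph contributes beyond that MLP. This accounts for redundancy between features and graph.

Next we ask how accurately any method can measure the signal. Let
$$\mathcal E(m,\alpha,p)=\sup_{n,f}\ \inf_{\tilde S}\ \sup_{P\le p}\ \mathbb E\,|\tilde S-S(f,f)|,$$
where the estimator $\tilde S$ knows $f$ and sees all of $A$.

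**Theorem 3.4.** (Limits of noise measurement) *There is $c_\alpha>0$ such that*
$$c_\alpha\big(p+m^{-1/2}\big)\ \le\ \mathcal E\ \le\ p+m^{-\frac12\min\{1,\,(1-\alpha)/\alpha\}}.$$
*If $\alpha>1/2$ and $\kappa>1/(4\alpha)$, then also $\mathcal E\ge m^{-\kappa}$ for all $p$ and all $m\ge m_0(\alpha,\kappa)$.*

The proof is in Appendix A.3. Thus $p\to0$ is necessary for consistency, and the minimax error has order $p+m^{-1/2}$ if and only if $\alpha\le1/2$.

## 4. Graph denoising via RSNR

### 4.1. RSNR rewiring

By Proposition 3.3, a channel that substantially improves some task must substantially raise the RSNR. An encoder whose RSNR cannot be raised is therefore good for all tasks.

Fix a finite *dictionary* $\mathcal H$ of channels and a tolerance $\epsilon$. Take $\lambda=\epsilon$, and write $\hat\Psi(\Phi)=\operatorname{tr}[\hat S(\hat\Gamma+\epsilon I)^{-1}]$ for the estimated RSNR.

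**Algorithm 2** RSNR rewiring.

1. Run Algorithm 1 with $\delta$ as in Theorem 3.2. Start from the empty encoder $\Phi$.
2. While $\Phi$ has fewer than $m$ channels and some $h\in\mathcal H$ satisfies $\hat\Psi(\Phi,h)>\hat\Psi(\Phi)+4\epsilon$, append such an $h$.
3. Let $Z=(\hat\Gamma+\epsilon I)^{-1/2}$. Let $\Pi_+$ project onto the eigenvectors of $Z\hat SZ$ with eigenvalue above $3\epsilon$.
4. Let $\Phi_V\in\mathbb R^{m\times k}$ have entries $f_a(i,b_i)$. Return $W=\frac1m\Phi_VZ\Pi_+Z\Phi_V^\top$.

The output is a graph on $V$ with signed weights, and it satisfies $0\preceq W\preceq I$. No labels are used.

### 4.2. Theoretical analysis for an arbitrary dictionary

**Definition 4.1.** (Oracle dimension) *Let $k_*$ be the least dimension of a subspace $U\subset L^2$ such that every function $y$ of $i$ with $\|y\|\le1$ satisfies*
$$\operatorname{dist}(y,U)^2\le\operatorname{dist}(y,\operatorname{span}\mathcal H)^2+\epsilon .$$

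This is the smallest embedding dimension with which someone who knows $P$ could imitate the whole dictionary.

**Theorem 4.2.** (Every task, at oracle rank) *Let $p\le\epsilon\le1/2$ and $K=\lceil\max(k_*,1)/\epsilon\rceil$. Suppose that $\delta^\gamma\le\epsilon^2/(6K^2)$. With probability at least $1-\xi$, Algorithm 2 selects fewer than $K$ channels and $\operatorname{rank}W\le k_*$. For every task $y$, with probability at least $1-2\xi$,*
$$\frac1m|y-Wy|^2\le\min_{h\in\mathcal H}\|y-h\|^2+10\epsilon .$$

The proof is in Appendix A.4. The features and the degrees are unrestricted. The algorithm makes at most $K$ searches through $\mathcal H$, so its cost is polynomial in $m$, $|\mathcal H|$ and the cost of a forward pass.

### 4.3. From a dictionary to Bayes optimality

We now remove the dictionary from the statement. Order the nodes uniformly at random and cut them into $F$ folds of size $m=n/F$, assumed to be an integer. Run Algorithm 2 with each fold held out in turn, using $p=\epsilon$ and $\xi=n^{-2}$. Let $W\in\mathbb R^{n\times n}$ be the resulting block-diagonal matrix.

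A task then reveals each label independently with probability $\ell/n$, where $1\le\ell\le n$. We predict by one round of message passing:
$$\hat y_i=\frac n\ell\sum_{j\text{ revealed}}W_{ij}\,y_j .\tag{2}$$

**The benchmark.** Consider an oracle that knows $P$, $X$ and the whole vector $y$. For a uniformly random node $i$, it is shown $B$ and the features on $i$ and on all nodes outside the fold of $i$. Node names are hidden, except for those of $\lfloor n^{4/5}\rfloor$ random nodes outside that fold. Let $R^*(P,X,y)$ be its minimal mean squared error in predicting $y_i$.

Any permutation-equivariant network run on this input is one possible rule for the oracle. So $R^*$ is a lower bound on the risk of all such networks, whatever their depth and however well their weights suit $(P,X,y)$. The oracle's input omits a fraction $1-\alpha$ of the edges and a fraction $1/F$ of the nodes. Both fractions may be arbitrarily small.

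**Theorem 4.3.** (One rewired graph for every task) *Fix $\alpha\in(0,1)$, an integer $F\ge2$ and $\epsilon\in(0,1/2]$. Let the features take $q=n^{o(1)}$ values. Assume one of the following.*

*(a) $P$ is any symmetric matrix with entries in $[0,d/n]$, where $d=o(\log n)$. Put $r=qe^d/\epsilon$.*

*(b) $P$ is any block model with $k_0=n^{o(1)}$ blocks and entries in $[0,\epsilon]$. Put $r=qk_0$.*

*There is a dictionary, built from $n$, $q$, $F$ and the context alone, for which the following holds for all large $n$, uniformly in $P$, $X$, $y$ and $\ell$. The rank of $W$ is at most $Fr$ with probability at least $1-Fn^{-2}$, and every task $y\in[-1,1]^n$ satisfies*
$$\mathbb E\,\frac1n|y-\hat y|^2\ \le\ R^*(P,X,y)+11\epsilon+\frac{Fr}{\ell}.$$

The proof is in Appendix A.5, and the dictionary is constructed in Appendix B.

**Implications of the theorem.** For fixed $d$ and $q$, take $\ell=Fr/\epsilon$. Then a constant expected number of labels and a one-layer linear model match every equivariant architecture to within $12\epsilon$. All nonlinear computation takes place before the task is known. No separation, identifiability or homophily condition is needed, and the statement holds on both sides of any detection threshold. In case (b), the rank per fold is at most the number of block and feature combinations, from bounded degree up to constant edge probability.

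**RSNR vs GPS.** GPS estimates the edge probabilities. RSNR rewiring estimates which functions of a node's neighborhood would recur in a new graph. Labels can correlate only with that recurring part, and it remains estimable when $P$ is not.

## 5. Conclusions

One graph suffices to measure the structural noise of any network that uses edge dropout. The same measurement is a self-supervised objective whose approximate local maximizers are good for all node tasks. On sparse graphs it yields a single rewiring that is nearly Bayes-optimal for each of them.

**Limitations of RSNR.** We assume independent edges and evaluate networks on held-out nodes. For $\alpha>1/2$ the upper and lower exponents in Theorem 3.4 do not match, and we do not settle $\alpha=1$. The proved rates are slow when $\alpha$ is near one.

**Limitations of RSNR rewiring.** The dictionary in Theorem 4.3 has size $\exp(n^{9/10+o(1)})$. That theorem uses discrete features, and its benchmark includes the dropout described above. All guarantees concern squared loss. We report no experiments.

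# Appendix

## A. Proofs of results in the main text

### A.1. Proof of Theorem 3.2

We use the Poisson formula for a strip.

**Lemma A.1.** (Widder, 1961) *Let $\Xi$ be bounded and continuous on $0\le\operatorname{Re}z\le1$ and analytic inside. For $\gamma\in(0,1)$,*
$$\Xi(\gamma)=\int_{\mathbb R}\Xi(\mathrm it)\,\omega_-(t)\,dt+\int_{\mathbb R}\Xi(1+\mathrm it)\,\omega_+(t)\,dt,\qquad\omega_\pm(t)=\frac{\sin\pi\gamma}{2(\cosh\pi t\pm\cos\pi\gamma)}.$$
*The masses of $\omega_-$ and $\omega_+$ are $1-\gamma$ and $\gamma$.*

*Step 1: Fourier expansion.* Fix $i$ and discard the coordinates with $P_{ij}=0$. With redraw probability $u$,
$$\mathbb E\,b_{ij}b'_{ij}=P_{ij}\big((1-u)\alpha+u\alpha^2\big),$$
which gives (1). The pairs $(b_{ij},b'_{ij})$ are independent over $j$. Expand $f(i,\cdot)$ and $g(i,\cdot)$ in the orthonormal basis (O'Donnell, 2014)
$$\chi_D(b)=\prod_{j\in D}\frac{b_j-\alpha P_{ij}}{\sqrt{\alpha P_{ij}(1-\alpha P_{ij})}},$$
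with coefficients $f_D$ and $g_D$. Then
$$\phi_i(u):=\mathbb E\,f(i,b_i)g(i,b_i')=\sum_Df_Dg_D\prod_{j\in D}(1-u\beta_{ij}).$$
This is symmetric in $f$ and $g$. It is a polynomial in $u$, so it is defined for complex $u$.

Since $\beta_{ij}\le\beta$, we have $|1-2\beta_{ij}/w|\le1$ whenever $\operatorname{Re}w\ge\beta$. By Cauchy–Schwarz and Parseval,
$$|\phi_i(2/w)|\le1\qquad\text{for }\operatorname{Re}w\ge\beta.\tag{3}$$

Let $T_p$ multiply the basis function $\chi_D$ of row $i$ by $\prod_{j\in D}(1-\beta_{ij}/\beta)$. Each factor equals $\alpha(p-P_{ij})/(1-\alpha P_{ij})\in[0,p]$. The operator $T$ keeps only $D=\emptyset$. Hence $T\preceq T_p\preceq T+pI$, and
$$\langle f,T_pg\rangle=\frac1m\sum_{i\in V}\phi_i(1/\beta).$$

*Step 2: extrapolation.* Let $w(z)=\beta+(2-\beta)\sin(\pi z/2)$. On the strip we have $\operatorname{Re}w\ge\beta$. Also
$$w(\gamma)=2\beta,\qquad w(1+\mathrm it)=\beta+(2-\beta)\cosh(\pi t/2)\ge2.$$
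In particular, the $u_i$ in Algorithm 1 are valid probabilities.

Apply Lemma A.1 to $\Xi(z)=\delta^{\gamma-z}\phi_i(2/w(z))$ and take real parts. The left side is $\phi_i(1/\beta)$. The integral over $\operatorname{Re}z=1$ is exactly $\mathbb E[s_i\phi_i(u_i)]$. By (3), the other integral has modulus at most $(1-\gamma)\delta^\gamma$. Averaging over $i$ gives
$$|\mathbb E\hat S(f,g)-\langle f,T_pg\rangle|\le(1-\gamma)\delta^\gamma .$$

*Step 3: concentration.* The estimate $\hat S(f,g)$ averages $m$ independent terms bounded by $\gamma\delta^{\gamma-1}$. By Hoeffding's inequality, it deviates from its mean by more than $\gamma\delta^\gamma$ with probability at most $2e^{-m\delta^2/2}=\xi/(2|\mathcal H|^2)$. The same bound holds for a deviation of $\hat\Gamma(f,g)$ by more than $\delta$. A union bound finishes the proof. □

### A.2. Proof of Proposition 3.3

Let
$$H_\Phi=\Phi(\Gamma+\lambda I)^{-1}\Phi^*=I-\lambda(\Phi\Phi^*+\lambda I)^{-1}.$$
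Then
$$R_\lambda(\Phi;y)=\|y\|^2-\langle y,H_\Phi y\rangle,\qquad\mathrm{RSNR}(\Phi)=\operatorname{tr}(TH_\Phi T).$$
Appending a channel adds a positive semidefinite operator of rank at most one to $\Phi\Phi^*$. By the Sherman–Morrison formula, the same is true of $H_\Phi$.

The gain is therefore the quadratic form of $T(H_{\Phi'}-H_\Phi)T\succeq0$, and the RSNR difference is its trace. At rank at most one, the trace is the largest eigenvalue. □

### A.3. Proof of Theorem 3.4

*Upper bound.* Take $g=f$, and let $\phi_i^A(u)=\mathbb E[f(i,b_i)f(i,b_i')\mid A]$. This can be computed from $A$. Expanding in the dropout coins gives $\phi_i^A(u)=\sum_jc_j(1-u)^j$, with $c_j\ge0$ and $\sum_jc_j\le1$. Thus $|\phi_i^A(2/w)|\le1$ for $\operatorname{Re}w\ge1$. Moreover $\mathbb E\phi_i^A=\phi_i$ as polynomials.

If $\beta\ge1/2$, average $\phi_i^A(1/\beta)$ over $i$. This is unbiased for $\langle f,T_pf\rangle$ and has standard deviation at most $m^{-1/2}$.

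If $\beta<1/2$, repeat Step 2 of Appendix A.1 with
$$w(z)=\beta+(1-\beta)z,\qquad\gamma=\frac{\beta}{1-\beta},\qquad\delta=m^{-1/2}.$$
Replace $\phi_i$ by $\phi_i^A$ in the integral over $\operatorname{Re}z=1$, where $\operatorname{Re}w=1$, and average over $i$. The bias is at most $(1-\gamma)\delta^\gamma$ and the standard deviation at most $\gamma\delta^\gamma$.

Since $\beta\ge1-\alpha$ and $|\langle f,T_pf\rangle-S(f,f)|\le p$, the upper bound follows.

In the lower bounds, $P$ vanishes except between $V$ and $N$ context nodes.

*The term $p$.* Let $N=\lceil1/p\rceil$ and $f=\mathbf 1\{b=0\}$. Compare $P_{ij}=p/2$ with independent $P_{ij}$ that are uniform on $\{0,p\}$. The law of $A$ is the same in both cases. With $a=(1-\alpha p/2)^2$, the expected signals are $a^N$ and $(a+\alpha^2p^2/4)^N$. They differ by at least
$$Na^{N-1}\frac{\alpha^2p^2}4\ge\frac{\alpha^2p}{4}(1-p/2)^{2/p}\ge\frac{\alpha^2p}{16}.$$
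Hence $\mathcal E\ge\alpha^2p/32$.

*The term $m^{-1/2}$.* Keep $N$ and $f$. Take $P_{ij}=t/N$, with $t=1/4$ or $t=1/4+1/(8\sqrt m)$. The Kullback–Leibler divergence of the second law from the first is at most $1/12$. The signals $(1-\alpha t/N)^{2N}$ differ by at least a constant multiple of $\alpha/\sqrt m$. Le Cam's two-point method gives the bound.

*The case $\alpha>1/2$.* Let $f=(-1)^{|b|}$, where $|b|$ is the number of ones in $b$. Let $P_{ij}=\min(\theta_i/N,p)$, with the $\theta_i$ drawn independently from a prior. The degrees are sufficient. As $N\to\infty$, they converge in total variation to $\mathrm{Poisson}(\theta_i)$ variables, and the signal converges boundedly to $\frac1m\sum_ie^{-4\alpha\theta_i}$. It suffices to treat this limit.

Fix $0<\eta<4\alpha-2$. For $t>0$, define priors on $[0,\infty)$ by
$$\mu_0(\theta)=\eta e^{-\eta\theta},\qquad\mu_1(\theta)=\mu_0(\theta)\Big(1+\tfrac12J_0(2\sqrt{t\theta})-\tfrac12e^{-t/\eta}\Big).$$
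The Bessel function satisfies $|J_0|\le1$ and $\int_0^\infty e^{-s\theta}J_0(2\sqrt{t\theta})\,d\theta=e^{-t/s}/s$ for $\operatorname{Re}s>0$. So $\mu_1$ is a probability density, and
$$L(s):=\int_0^\infty e^{-s\theta}(\mu_1-\mu_0)\,d\theta=\frac{\eta}{2(s+\eta)}\Big(e^{-t/(s+\eta)}-e^{-t/\eta}\Big).$$

The degree laws $\nu_0,\nu_1$ satisfy $\nu_0(j)=\eta(1+\eta)^{-j-1}$ and $\sum_j(\nu_1-\nu_0)(j)z^j=L(1-z)$ for $|z|<1+\eta$. On the circle $|z|=\sqrt{1+\eta}$, the number $1+\eta-z$ stays away from zero, and its reciprocal has real part at least $1/(2+2\eta)$. Parseval's identity on this circle gives
$$\chi^2(\nu_1\|\nu_0)\le\frac{1+\eta}{\eta}\max_{|z|=\sqrt{1+\eta}}|L(1-z)|^2\le C_\eta e^{-t/(1+\eta)}.$$

Take $t=(1+\eta)\log(C_\eta m)$. The two laws of the $m$ degrees are then within total variation $\frac12\sqrt{e-1}<1$. The prior means of the signal differ by
$$L(4\alpha)\asymp m^{-(1+\eta)/(4\alpha+\eta)}.$$
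By the choice of $\eta$, this is of larger order than the prior standard deviations, which are at most $m^{-1/2}$. Le Cam's method gives $\mathcal E\gtrsim L(4\alpha)$. Finally, choose $\eta$ so small that $(1+\eta)/(4\alpha+\eta)<\kappa$. □

### A.4. Proof of Theorem 4.2

We work on the event of Theorem 3.2. The hypotheses give $m\ge K\ge2$ and
$$\eta:=K\delta^\gamma/\epsilon\le\epsilon/(6K)\le\epsilon/12.$$
Write $\Gamma_\epsilon=\Gamma+\epsilon I$, $\hat\Gamma_\epsilon=\hat\Gamma+\epsilon I$ and $S_p=\Phi^*T_p\Phi$. Put
$$\Psi_p(\Phi)=\operatorname{tr}(S_p\Gamma_\epsilon^{-1})=\operatorname{tr}(T_pH_\Phi).$$

*Step 1: estimation.* Every encoder with $k\le K$ channels from $\mathcal H$ satisfies
$$\|\hat S-S_p\|_{\rm op}\le\eta\epsilon,\qquad(1-\eta)\Gamma_\epsilon\preceq\hat\Gamma_\epsilon\preceq(1+\eta)\Gamma_\epsilon.\tag{4}$$
Since $\hat\Gamma_\epsilon\succeq\epsilon I$ and $0\preceq S_p\preceq\frac32\Gamma$,
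$$|\hat\Psi-\Psi_p|\le k\eta+\frac{\eta}{1-\eta}\cdot\frac{3k}2\le3K\eta\le\frac\epsilon2.\tag{5}$$

*Step 2: termination.* Let $\Pi$ project onto $\operatorname{span}\mathcal H$, and let $\Pi_U$ project onto a subspace attaining Definition 4.1. Then
$$TH_\Phi T\preceq T\Pi T\preceq T\Pi_UT+\epsilon I.$$
So at most $k_*$ eigenvalues of $TH_\Phi T$ exceed $\epsilon$. This operator has rank at most $k$ and norm at most one. Therefore $\mathrm{RSNR}(\Phi)\le k_*+\epsilon k$, and $\Psi_p(\Phi)\le k_*+2\epsilon k$.

After $k\le K$ accepted channels, (5) gives $4\epsilon k\le k_*+2\epsilon k+\epsilon/2$. Hence $k\le K/2+1/4<K$. The loop thus ends with fewer than $K$ channels, because no channel passes the test. From now on, $\Phi$ is the final encoder.

*Step 3: all tasks.* By (5), appending any $h\in\mathcal H$ raises $\Psi_p$ by at most $5\epsilon$. Since $T_p\succeq T$ and $H_{(\Phi,h)}\succeq H_\Phi$, it raises the RSNR by at most $5\epsilon$ as well. Proposition 3.3 gives, for all $\|y\|\le1$,
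$$R_\epsilon(\Phi;y)\le R_\epsilon\big((\Phi,h);y\big)+5\epsilon\le\|y-h\|^2+6\epsilon.\tag{6}$$

*Step 4: rank.* The matrix $\Gamma_\epsilon^{-1/2}S\Gamma_\epsilon^{-1/2}$ has the same nonzero eigenvalues as $TH_\Phi T$. So $v^\top Sv\le\epsilon\,v^\top\Gamma_\epsilon v$ on a subspace of codimension at most $k_*$. On that subspace, (4) gives
$$v^\top\hat Sv\le(2\epsilon+\eta)\,v^\top\Gamma_\epsilon v\le3\epsilon\,v^\top\hat\Gamma_\epsilon v.$$
Thus $\operatorname{rank}W\le\operatorname{rank}\Pi_+\le k_*$.

*Step 5: risk.* Fix a task $y$, and let $c=\Phi^*y$ and $\hat c=\Phi_V^\top y/m$. Apply Hoeffding's inequality to $y_ih(i,b_i)$ for each $h\in\mathcal H$. Outside a further event of probability at most $\xi$, every coordinate of $\hat c-c$ has modulus at most $\delta$. Then
$$|Z(\hat c-c)|\le\delta\sqrt{K/\epsilon}\le\eta.$$

Since $c^\top\Gamma_\epsilon^{-1}c=\langle y,H_\Phi y\rangle\le1$, (4) gives
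$$|Zc|\le3/2,\qquad|Zc|^2\ge\langle y,H_\Phi y\rangle-\eta.$$
For every $v$ we have $(v^\top c)^2=\langle T\Phi v,y\rangle^2\le v^\top Sv$. Hence $cc^\top\preceq S\preceq\hat S+\eta\epsilon I$, and so
$$|(I-\Pi_+)Zc|^2\le3\epsilon+\eta.$$
Combining these bounds,
$$|\Pi_+Z\hat c|^2\ge|\Pi_+Zc|^2-3\eta\ge\langle y,H_\Phi y\rangle-3\epsilon-5\eta.$$

Finally, $0\preceq W\preceq I$ implies
$$\frac1m|y-Wy|^2\le\frac1my^\top(I-W)y=\|y\|^2-|\Pi_+Z\hat c|^2\le R_\epsilon(\Phi;y)+4\epsilon.$$
Together with (6), this proves the theorem. □

### A.5. Proof of Theorem 4.3

Appendix B proves the following.

**Proposition A.2.** (Universal dictionary) *In the setting of Theorem 4.3, there is a dictionary $\mathcal H$ built from $n$, $q$, $F$ and the context, with $\log|\mathcal H|\le n^{9/10+o(1)}$. Its channels depend on $i$ only through $X_i$. Uniformly in $P$, $X$ and $y$,*
$$\mathbb E\min_{h\in\mathcal H}\|y-h\|^2\le R^*(P,X,y)+o(1),$$
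*where the expectation is over the node order and the context.*

We first show that $k_*\le r$ for every order and context. Let $\Pi_0$ project onto all functions of $(X_i,b_i)$. Let $U$ be spanned by the eigenvectors of $T\Pi_0T$ with eigenvalue above $\epsilon$. Then
$$T\Pi T\preceq T\Pi_0T\preceq\Pi_U+\epsilon I,$$
so $k_*\le\dim U$.

In case (b), every function in the range of $T\Pi_0$ depends only on the block and the feature of $i$. Hence $\dim U\le qk_0$.

In case (a), let $\nu_i$ be the law of $b_i$, so that $\nu_i(b)\le(d/n)^{|b|}$. The normalized indicators of the non-null events $\{X_i=x,\ b_i=b\}$ form an orthonormal basis for the range of $\Pi_0$. Therefore
$$\operatorname{tr}(T\Pi_0T)=\sum_{x,b}\frac{\sum_{i\in V:X_i=x}\nu_i(b)^2}{\sum_{i\in V:X_i=x}\nu_i(b)}\le q\sum_b(d/n)^{|b|}\le qe^d,$$
and $\dim U\le qe^d/\epsilon$.

It follows that $K=n^{o(1)}$. Also $\delta\le n^{-1/20+o(1)}$, and $\gamma$ is a positive constant. So Theorem 4.2 applies to each fold for large $n$. On its failure events, the fold's mean squared error is at most one and its rank is at most $m$. With Proposition A.2, we obtain the rank claim and
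$$\mathbb E\frac1n|y-Wy|^2\le R^*+10\epsilon+o(1),\qquad\mathbb E\operatorname{rank}W\le Fr+\frac1n.$$

Given $W$, the predictor (2) has mean $Wy$, and
$$\mathbb E\Big[\frac1n|\hat y-Wy|^2\ \Big|\ W\Big]\le\frac{\operatorname{tr}W^2}{\ell}\le\frac{\operatorname{rank}W}{\ell}.$$
Adding the squared bias and the variance completes the proof. □

## B. Constructing the universal dictionary

The construction combines standard devices: soft covering (Wyner, 1975), couplings in edit distance (Bollobás and Riordan, 2011), and prediction with a mixture over a finite net (Yang and Barron, 1999). Any power saving over $n$ would suffice below, and we do not optimize it.

Round $y$ to the grid $\mathcal Y$ of multiples of $1/\lceil\log n\rceil$ in $[-1,1]$. This changes $R^*$ and every $\|y-h\|^2$ by $O(1/\log n)$. Call $(X_i,y_i)$ the *color* of node $i$; there are $n^{o(1)}$ colors. Place node $\pi(j)$ in position $j$, where $\pi$ is the uniformly random order. Let $\mathbb P$ be the law of the colored graph $B$, indexed by position.

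### B.1. A reference distribution

**Lemma B.1.** *There is an exchangeable law $\mathbb Q$ of full support, depending only on $n$ and $q$, such that $\mathrm{KL}(\mathbb P\|\mathbb Q)\le n^{6/7+o(1)}$ uniformly in cases (a) and (b).*

*Proof.* Let $J=\lceil n^{1/7}\rceil$ and $N=J^2$. A model $\theta\in\Theta$ specifies the sizes and colors of $J$ possibly empty groups with total size $n$. It also specifies a symmetric $JN\times JN$ matrix with entries in $n^{-2}\mathbb Z\cap[0,1]$. Each node draws an independent uniform subtype in $[N]$. Edges are then independent, with the probabilities that the matrix assigns to the groups and subtypes. We have $\log|\Theta|=O(J^6\log n)$.

To sample from $\mathbb Q$, choose $\theta$ uniformly and draw a graph from it. Order its nodes uniformly, and flip each node pair independently with probability $n^{-2}$.

Suppose that $G\sim\mathbb P$ can be coupled with a randomly ordered, unflipped sample $G'$ from some $\theta$, with equal colors and $\mathbb E|G\triangle G'|\le D$. Data processing gives
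$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\log|\Theta|+\mathbb E\log\frac1{\Pr(\text{flips turn }G'\text{ into }G)}\le\log|\Theta|+2D\log n+1.$$
It remains to achieve $D\le n^{6/7+o(1)}$. Rounding the probabilities costs at most one edge in expectation. In case (b), we take the groups to be the intersections of blocks with color classes, and nothing more is needed.

*Hybrid graphs.* In case (a), split the color classes into groups $C_1,\dots,C_J$ of size at most $\lceil2n/J\rceil$. Deleting all edges inside groups costs $O(dn/J)$ edges in expectation.

For a map $z$ that sends each group into itself, let $G(z)$ join nodes $a,a'$ in different groups independently with probability $\alpha P_{z(a)z(a')}$. We will choose lists $\rho_s\in C_s^N$ for the nonempty groups. In *hybrid $t$*, the map $z$ is drawn independently across groups:

- for $s\le t$, its values on $C_s$ are independent uniform entries of $\rho_s$;
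- for $s>t$, it is a uniform permutation of $C_s$.

After random ordering, hybrid $0$ is the original graph without its within-group edges. Hybrid $J$ is a member of $\Theta$, up to rounding.

*Coupling hybrids $t-1$ and $t$.* Write $C=C_t$. Use the same values of $z$ outside $C$ and the same edges not meeting $C$, and condition on both.

For $a\in C$, let $\nu_a$ be the law of the row of a node whose $z$-value is $a$. Then $\nu_a(b)\le(d/n)^{|b|}$. For a list $\rho$, let $\nu_\rho$ be the average of these laws over $\rho$. A maximal coupling of $\nu_\rho$ and $\nu_{\rho'}$ has expected Hamming distance at most
$$\Delta(\rho,\rho')=\sum_b|b|\,|\nu_\rho(b)-\nu_{\rho'}(b)|.$$
Let $\rho$ be a uniform sample of size $j$ from $C$, with or without replacement. The variance bound for a sample mean gives
$$\mathbb E\Delta(\rho,C)\le j^{-1/2}\sum_b|b|(d/n)^{|b|}\le\frac{de^d}{\sqrt j}.\tag{7}$$

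Now generate the rows of $C$ one at a time. In hybrid $t-1$, given the earlier rows and $z$-values, the next row has law $\nu_\rho$, where $\rho$ is the set of unused values. Couple it maximally with a row of law $\nu_{\rho_t}$. Then draw its $z$-value from the conditional law given the row. This gives both hybrids their correct laws. When $j$ values remain, $\rho$ is a uniform $j$-subset of $C$.

Take $\rho_t$ uniformly at random. By (7) and the triangle inequality for $\Delta$, the expected number of differing edges is at most
$$de^d\sum_{j=1}^{|C|}\big(j^{-1/2}+N^{-1/2}\big)\le de^d\big(2\sqrt{|C|}+|C|/J\big).$$
After averaging over the conditioning, some fixed $\rho_t$ achieves this bound. Choose the lists in order and compose the couplings. The total cost of these steps is at most $de^d(2\sqrt{nJ}+n/J)\le n^{6/7+o(1)}$. □

### B.2. Proof of Proposition A.2

By symmetry, consider the last fold. Put
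$$n'=n-m+1,\qquad n_1=\lfloor n^{4/5}\rfloor,\qquad n_2=\lceil n^{9/10}\rceil.$$
Let $G$ denote the edges and features on positions $1,\dots,n'$. Let $Y_j=y_{\pi(j)}$ and $\Lambda=(\pi(1),\dots,\pi(n_1))$. By definition,
$$R^*=\mathbb E\operatorname{Var}(Y_{n'}\mid G,\Lambda).$$

For $n_1\le t<n_1+n_2$ and every string $\sigma\in\mathcal Y^t$, define the channel
$$h_\sigma(i,b)=\mathbb E_{\mathbb Q}\big[Y_{n'}\ \big|\ G=(\text{context},X_i,b),\ Y_{1:t}=\sigma\big].$$
Here the context keeps its random order, and position $n'$ receives feature $X_i$ and row $b$. Let $\mathcal H$ consist of all these channels. It ranges over all possible label strings, so it uses no actual labels. Its size is as claimed.

By Lemma B.1,
$$\mathbb E\,\mathrm{KL}\big(\mathbb P(\cdot\mid\Lambda)\,\|\,\mathbb Q\big)\le\mathrm{KL}(\mathbb P\|\mathbb Q)+n_1\log n\le n^{6/7+o(1)}.$$
Apply the chain rule, revealing first $G$ and then $Y_1,Y_2,\dots$. Some $t$ with $n_1\le t<n_1+n_2$ satisfies
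$$\mathbb E\,\mathrm{KL}\big(\mathbb P(Y_{t+1}\in\cdot\mid G,Y_{1:t},\Lambda)\ \big\|\ \mathbb Q(Y_{t+1}\in\cdot\mid G,Y_{1:t})\big)\le\frac{n^{6/7+o(1)}}{n_2}=o(1).$$
Swapping positions $t+1$ and $n'$ preserves both $\mathbb Q$ and $\mathbb P(\cdot\mid\Lambda)$. So the same bound holds with $Y_{n'}$ in place of $Y_{t+1}$.

By Pinsker's inequality, the squared difference between the two conditional means is at most twice the divergence. The positions in the fold are exchangeable, and hence
$$\mathbb E\min_{h\in\mathcal H}\|y-h\|^2\le\mathbb E\|y-h_{Y_{1:t}}\|^2\le\mathbb E\operatorname{Var}(Y_{n'}\mid G,Y_{1:t},\Lambda)+o(1)\le R^*+o(1).\qquad\square$$
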